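# A short proof of the stability of a cubic method for generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $\mathcal C^2$ function between Banach spaces and let $G$ be a set-valued map with closed graph. Geoffroy, Hilout and Piétrus characterized the pseudo-Lipschitzness of $(f+G)^{-1}$ through the second-order Taylor method for $y\in f(x)+G(x)$. The property holds at $(0,x^*)$ exactly when, for all small $y$ and all starting points near $x^*$, the method admits a sequence converging to a solution that obeys a Lipschitz estimate. They also obtained uniformly cubic convergence when $\nabla^2f$ is Lipschitz. We derive both theorems from one geometric series, without any inverse mapping, perturbation or fixed point theorem. For the characterization, $\nabla^2 f$ only needs to be locally bounded.

**Key words.** Generalized equation, pseudo-Lipschitz map, successive approximation, uniform cubic convergence.

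**AMS subject classification.** 49J53, 47H04, 65K10

## 1 Introduction

Systems of equations, complementarity problems and first-order optimality conditions can all be written as a generalized equation

$$0\in f(x)+G(x). \tag{1}$$

To account for errors in the data, one embeds (1) in the family

$$y\in f(x)+G(x), \tag{2}$$

where $y$ is small, and asks for a method whose behavior is uniform in $y$.

In this paper $X$ and $Y$ are Banach spaces, and $B_r(x)$ is the closed ball of center $x$ and radius $r$. The map $G:X\rightrightarrows Y$ has closed graph, $x^*$ solves (1), and $f:X\to Y$ is twice Fréchet differentiable on an open neighborhood $\Omega$ of $x^*$. For $u\in\Omega$ and $v\in X$ put

$$A(v,u)=f(u)+\nabla f(u)(v-u)+\tfrac12\nabla^2f(u)(v-u)^2 .$$

The method in question, introduced in [5] for $y=0$, is

$$y\in A(x_{k+1},x_k)+G(x_{k+1}),\qquad k=0,1,\dots \tag{3}$$

Let $S=(f+G)^{-1}$, so that $S(y)$ is the solution set of (2). The map $S$ is *pseudo-Lipschitz* at $(0,x^*)$ with constant $M>0$ if there are neighborhoods $V$ of $0$ and $W$ of $x^*$ with the following property: for all $z,z'\in V$ and $v\in S(z)\cap W$, some $v'\in S(z')$ satisfies $\|v'-v\|\le M\|z'-z\|$.

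Dontchev [2] related this property to the uniform convergence of Newton's method; see also [11]. Geoffroy, Hilout and Piétrus [6, Theorems 2.1 and 3.1] did the same for (3), a scheme studied further in [7]. Their proof has four stages:

1. The inverse mapping theorem of [3] transfers pseudo-Lipschitzness to the Taylor model at $x^*$.
2. A Cauchy sequence transfers it, uniformly, to the models at nearby points.
3. Another Cauchy sequence produces a solution of (2), and this construction is repeated to obtain the Lipschitz estimate.
4. A separate construction gives the cubic rate.

Later treatments of Newton and Halley iterations [1, 4, 12] place the solvability of each step in a general tool, either a perturbation theorem for metric regularity or the set-valued contraction principle of [3]. One must then prove the tool and verify its hypotheses uniformly along the iteration.

The proof below needs neither tool, and it establishes no regularity property of any model. We fix the limit $x\in S(y)$ first. A step of (3) from $u$ is a fixed point of

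$$v\mapsto S\big(y+f(v)-A(v,u)\big),$$

and the value of this map at $v=u$ is $S(y)$. Thus $u,x$ are already the first two terms of an orbit. Continuing that orbit gives the next iterate together with its distance to $x$. This makes stages 1 and 2 unnecessary. Stage 3 reduces to choosing $x$ nearly closest to $x_0$, and stage 4 to Taylor's formula.

The ingredients are not new. Successive approximation of this kind goes back to Lyusternik and Graves [8] and, for set-valued maps, to Nadler [10] and Dontchev and Hager [3]. Klatte and Kummer [9] use it for Newton-type inclusions, with nonlinear approximations of $f$ and regularity conditions on $f+G$. Prescribing the limit is a device found in [6, Section 3] and in [1]. Our contribution is the arrangement that reduces both theorems of [6] to the single estimate (7) below.

Section 2 proves this estimate and the characterization of pseudo-Lipschitzness. Section 3 deduces the cubic rate. The only results used without proof are the mean value inequality and Taylor's formula.

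## 2 Uniform convergence

Write $R_u(v)=f(v)-A(v,u)$ for the Taylor remainder, and note that $R_u(u)=0$. We first choose the radius on which the whole argument depends.

**Lemma 2.1** *Suppose that $\nabla^2f$ is bounded near $x^*$ and that $S$ is pseudo-Lipschitz at $(0,x^*)$ with constant $M$. For every sufficiently small $r>0$, the ball $U=B_r(x^*)$ lies in $\Omega$ and has the following two properties.*

*If $z,z'\in B_{r/M}(0)$ and $v\in S(z)\cap U$, then*

$$\|v'-v\|\le M\|z'-z\|\quad\text{for some } v'\in S(z'). \tag{4}$$

*If $u,v,w\in U$, then*

$$M\|R_u(v)-R_u(w)\|\le\tfrac13\|v-w\|. \tag{5}$$

**Proof.** The first property is the definition of pseudo-Lipschitzness. Let $K$ bound $\|\nabla^2f\|$ near $x^*$. For small $r$ and $u,v\in U$,

$$\|\nabla R_u(v)\|=\|\nabla f(v)-\nabla f(u)-\nabla^2f(u)(v-u)\|\le 2K\|v-u\|\le4Kr .$$

By the mean value inequality, (5) holds once $12MKr\le1$. □

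Taking $w=u$ in (5) gives

$$M\|R_u(v)\|\le\tfrac13\|v-u\|\qquad(u,v\in U). \tag{6}$$

The next statement says that every solution near $x^*$ can be reached from every point of $U$.

**Proposition 2.1** *In the setting of Lemma 2.1, let $M\|y\|\le r/3$ and $x\in S(y)\cap B_{r/3}(x^*)$. Then each $x_0\in U$ is the first term of a sequence $(x_k)$ in $U$ that satisfies* (3) *and*

$$\|x_{k+1}-x\|\le\tfrac32M\|R_{x_k}(x)\|\le\tfrac12\|x_k-x\|\qquad(k\ge0). \tag{7}$$

*In particular, $x_k\to x$.*

**Proof.** Given $u=x_k\in U$, we construct $x_{k+1}$. Put $\delta=M\|R_u(x)\|$. By (6),

$$\tfrac32\delta\le\tfrac12\|u-x\|\le\tfrac23r .$$

This gives the second inequality in (7) and shows that $B_{3\delta/2}(x)\subset U$. Also by (6), every $v\in U$ satisfies

$$M\|y+R_u(v)\|\le \tfrac13r+\tfrac23r=r,$$

so the points $y+R_u(v)$ may serve as $z$ and $z'$ in (4).

Set $v_0=u$ and $v_1=x$. Since $R_u(u)=0$, we have $v_1\in S(y+R_u(v_0))$. Suppose that $v_{n-1},v_n\in U$ and $v_n\in S(y+R_u(v_{n-1}))$. By (4) and (5) there is

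$$v_{n+1}\in S\big(y+R_u(v_n)\big) \tag{8}$$

with

$$\|v_{n+1}-v_n\|\le M\|R_u(v_n)-R_u(v_{n-1})\|\le\tfrac13\|v_n-v_{n-1}\| .$$

For $n=1$ the middle term equals $\delta$. Hence $\|v_{j+1}-v_j\|\le3^{1-j}\delta$ for $1\le j\le n$. Summing gives $v_{n+1}\in B_{3\delta/2}(x)\subset U$, so the construction continues.

The sequence $(v_n)$ is therefore Cauchy, with a limit $v\in B_{3\delta/2}(x)$. Relation (8) means that

$$y+R_u(v_n)-f(v_{n+1})\in G(v_{n+1}).$$

Since $f$ and $R_u$ are continuous on $U$ and $G$ has closed graph, we get $y-A(v,u)\in G(v)$. Take $x_{k+1}=v$. □

We can now prove [6, Theorem 2.1]. In assertion 2, a single sequence serves for all $y_0$, and $y_0$ need not be small.

**Theorem 2.1** *Suppose that $\nabla^2f$ is bounded near $x^*$, as it is when $\nabla^2 f$ is continuous on $\Omega$. The following assertions are equivalent.*

1. *The map $(f+G)^{-1}$ is pseudo-Lipschitz at $(0,x^*)$.*
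2. *There are $c,\sigma,b>0$ such that, for all $y\in B_b(0)$ and $x_0\in B_\sigma(x^*)$, some sequence satisfying* (3) *starts at $x_0$ and converges to a solution $x$ of* (2) *with*

$$\|x-x_0\|\le c\|y-y_0\|\quad\text{for every } y_0\in f(x_0)+G(x_0). \tag{9}$$

**Proof. 1 ⇒ 2.** Take $M$ and $r$ as in Lemma 2.1, and put $\sigma=r/15$, $b=\sigma/M$ and $c=2M$. Let $y\in B_b(0)$ and $x_0\in B_\sigma(x^*)$, and let $d$ be the distance from $x_0$ to $S(y)$. Applying (4) to $x^*\in S(0)$ gives

$$d\le\sigma+M\|y\|\le2\sigma .$$

Choose $x\in S(y)$ with $\|x-x_0\|\le2d$. This is possible even if $d=0$, because then $x_0\in S(y)$ by the continuity of $f$ and the closedness of the graph of $G$. Since $\|x-x^*\|\le5\sigma=r/3$, Proposition 2.1 provides a sequence satisfying (3) that starts at $x_0$ and converges to $x$.

Now let $x_0\in S(y_0)$. If $M\|y_0\|\le r$, then $d\le M\|y-y_0\|$ by (4). Otherwise $M\|y-y_0\|>r-\sigma\ge d$. In both cases

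$$\|x-x_0\|\le2d\le c\|y-y_0\|.$$

**2 ⇒ 1.** Let $y_0,y\in B_b(0)$ and $x_0\in S(y_0)\cap B_\sigma(x^*)$. Assertion 2 supplies $x\in S(y)$ with $\|x-x_0\|\le c\|y-y_0\|$. This is pseudo-Lipschitzness with constant $c$. □

The distinction between small and large $y_0$ is the usual one in passing from pseudo-Lipschitzness to metric regularity; see [4].

## 3 Local cubic convergence

When $\nabla^2f$ is Lipschitz, the sequences already constructed converge cubically. This yields [6, Theorem 3.1].

**Theorem 3.1** *Suppose that $\nabla^2f$ is Lipschitz on $\Omega$ with constant $L$ and that $(f+G)^{-1}$ is pseudo-Lipschitz at $(0,x^*)$ with constant $M$. Then there are $\sigma,b>0$ such that, for all $y\in B_b(0)$ and $x_0\in B_\sigma(x^*)$, some sequence satisfying* (3) *starts at $x_0$ and converges to a solution $x$ of* (2) *with*

$$\|x_{k+1}-x\|\le\gamma\|x_k-x\|^3\qquad(k\ge0). \tag{10}$$

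*Here $\gamma=ML/4$, independently of $y$ and $x_0$. The same limit satisfies* (9) *with $c=2M$.*

**Proof.** The derivative $\nabla^2 f$ is bounded near $x^*$, so we may take the constants and the sequence from the proof of Theorem 2.1. Taylor's formula on the convex set $U$ gives

$$\|R_{x_k}(x)\|\le\int_0^1(1-t)\,Lt\,\|x-x_k\|^3\,dt=\tfrac L6\|x-x_k\|^3 .$$

Inserting this in (7) gives (10). □

We close with two remarks, which the proofs above do not use.

**Remark 3.1** On smaller neighborhoods, Theorem 3.1 holds with any $c>M$ and any $\gamma>ML/6$. Indeed, decreasing $r$ replaces $\frac13$ in (5) by any $q\in(0,\frac13]$, and hence replaces $\frac32$ in (7) by $1/(1-q)$. In the choice of $x$, one may replace $2d$ by $\lambda d$ for any $\lambda\in(1,2]$.

The value $\gamma=ML/6$ itself can fail. (The constant called $M$ in [6, Section 3] is a different one, attached to the Taylor models.) Take

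$$X=Y=\mathbb R,\qquad f(x)=x^3,\qquad G(x)=\{x-x^3\},\qquad x^*=0.$$

Then $S$ is the identity, $M=1$ and $L=6$. For $y=0$ and $w_k=x_{k+1}-x_k$, the method reads

$$x_{k+1}=w_k^3,\qquad\text{that is,}\qquad x_k=w_k^3-w_k. \tag{11}$$

If $x_0\ne0$, then no $x_k$ or $w_k$ vanishes. If moreover $x_k\to0$, then for large $k$

$$|x_{k+1}|/|x_k|^3=(1-w_k^2)^{-3}>1=ML/6 .$$

**Remark 3.2** The completeness of $X$ was used at one place, in Proposition 2.1, and no proof can avoid it. Let $X=Y$ be the incomplete space of real polynomials on $[0,1]$ with the supremum norm, and define $f$ and $G$ by the formulas of Remark 3.1. All the other hypotheses of Theorem 3.1 hold. For $y=0$ and $x_0(t)=\varepsilon t$ with $\varepsilon\ne0$, relation (11) requires a polynomial $w_0$ such that $w_0^3-w_0$ has degree one. There is none, so even the first iterate fails to exist.

## References

[1] F.J. Aragón Artacho, A.L. Dontchev, M. Gaydu, M.H. Geoffroy, V.M. Veliov, Metric regularity of Newton's iteration, SIAM J. Control Optim., 49 (2011), 339–362.

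[2] A.L. Dontchev, Uniform convergence of the Newton method for Aubin continuous maps, Serdica Math. J., 22 (1996), 385–398.

[3] A.L. Dontchev, W.W. Hager, An inverse mapping theorem for set-valued maps, Proc. Amer. Math. Soc., 121 (1994), 481–489.

[4] A.L. Dontchev, R.T. Rockafellar, Implicit Functions and Solution Mappings, second edition, Springer, 2014.

[5] M.H. Geoffroy, S. Hilout, A. Piétrus, Acceleration of convergence in Dontchev's iterative method for solving variational inclusions, Serdica Math. J., 29 (2003), 45–54.

[6] M.H. Geoffroy, S. Hilout, A. Piétrus, Stability of a cubically convergent method for generalized equations, Set-Valued Anal., 14 (2006), doi:10.1007/s11228-005-0003-3.

[7] M.H. Geoffroy, A. Piétrus, Regularity properties of a cubically convergent scheme for generalized equations, Commun. Pure Appl. Anal., 6 (2007), 983–996.

[8] L.M. Graves, Some mapping theorems, Duke Math. J., 17 (1950), 111–114.

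[9] D. Klatte, B. Kummer, Approximations and generalized Newton methods, Math. Program., 168 (2018), 673–716.

[10] S.B. Nadler, Jr., Multi-valued contraction mappings, Pacific J. Math., 30 (1969), 475–488.

[11] A. Piétrus, Does Newton's method for set-valued maps converges uniformly in mild differentiability context?, Rev. Colombiana Mat., 34 (2000), 49–56.

[12] T. Roubal, J. Valdman, On Josephy-Halley method for generalized equations, arXiv:2504.17649 (2025).
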